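# A short proof of Gaussian and bootstrap approximation for stratified incomplete U-processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stratified incomplete local simplex tests of Song, Chen and Kato rest on a Gaussian approximation and a bootstrap theorem for the supremum of a stratified incomplete $U$-process. We give a short proof of both, with error bounds at least as small and with one moment condition removed. A single elementary maximal inequality, applied one block of observations at a time, controls the Hájek remainder, the jackknife error and the empirical moments. One interpolation then gives all the distributional comparisons. The guarantee for the concavity test follows.

## 1. Introduction

The subject of this paper is the distribution theory behind the test of regression concavity due to Song, Chen and Kato [17]. Their statistic is the largest of many local simplex statistics [1]. Each one averages a kernel over a random set of $r$-tuples of observations, and different regions of the covariate space use independent random sets. The main result of [17], its Theorems 6.1 and 6.2, says that such a supremum is close in law to a Gaussian supremum, and that a multiplier bootstrap estimates this law.

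The proof in [17] passes through more than twenty-five auxiliary results. It also imports the high-dimensional central limit theorem of [8], and the local maximal inequalities and jackknife estimates of [5]. We prove the result from four lemmas and one proposition. The outside tools are five classical inequalities, stated in Appendix A.1.

### 1.1. Our contributions

**Technical contributions.** Three observations shorten the argument.

1. The Hájek remainder and the jackknife error are consecutive members of one chain of inequalities. Each link is Khintchine's inequality for vectors. After rescaling, the same chain covers products and powers of kernels (Lemma A.4).
2. The required rates are those of a plain third-order interpolation. Its error is linear in the conditional moments of the summands, so it can be averaged over the data. Done once for processes, it serves for the data, the sampling and the bootstrap (Proposition B.1).
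3. The bootstrap process can be compared pathwise with an infeasible version that shares its multipliers. We therefore never estimate the covariance of the jackknife values.

**Statistical contributions.** The bootstrap theorem holds without condition (MT-5) of [17], and at the rate of the Gaussian approximation. The error term of [17] containing $n^{4r/q}$ disappears, and the constants do not depend on the moment exponent $q$.

### 1.2. Related work

The closest work is [17], which contains the only earlier proof known to us. It builds on two papers of Chen and Kato. From [4] we keep the idea of replacing the sampling noise by a Gaussian conditionally on the data, and the Hájek projection afterwards. Lemma A.4 takes the place of the estimates from [5]. Later results treat $U$-statistics with finitely many kernels [14, 15, 18].

The devices we combine are known. Averaging over blocks is due to Hoeffding [13]. Iterating a one-sample inequality over independent blocks appears in [12], and for Hilbert-valued kernels in [2]. The cyclic shifts in Lemma A.4 are also used in [11]. The self-bounding step in Lemma A.3 is familiar from [7]. Interpolation of a smoothed maximum comes from [3, 6, 16], and comparison with an infeasible bootstrap from [6]. For independent sums, much sharper rates have recently been obtained by longer arguments [10]. We do not use them, and we do not claim that our exponents are optimal.

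### 1.3. Organization of the paper

Section 2 defines the processes and states the result for bounded classes. Section 3 treats the concavity test, and Section 4 states the general theorems. Appendices A–C prove them, and Appendix D checks their conditions for the test.

### 1.4. Notation

Let $[n]=\{1,\dots,n\}$, and let $I_{n,\ell}$ be the set of increasing $\ell$-tuples from $[n]$. For a function $f$ on $S^r$, write $f_\ell=P^{r-\ell}f$ for its integral over the last $r-\ell$ arguments. The norm of $L^u(Q)$ is $\|\cdot\|_{Q,u}$, and $Q$ is omitted when it is a power of $P$. An unmarked $\|\cdot\|$ is the supremum norm over the index set of a process. We set $0/0=0$ and $1/\infty=0$, and take $r\ge2$ and $n\ge r\vee4$.

## 2. Stratified incomplete U-processes

### 2.1. Test statistics

Let $X_1,\dots,X_n$ be independent with law $P$ on $S$. Let $\mathcal H$ be a class of symmetric measurable functions on $S^r$, partitioned into strata $\mathcal H_1,\dots,\mathcal H_M$. Write $P_n$ for the empirical measure, and $U_nf$ for the average of $f(X_\iota)$ over $\iota\in I_{n,r}$.

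Fix a budget $N>0$ with $p=N/\binom nr\le1/2$. Let $Z_\iota^{(m)}$ be Bernoulli$(p)$ variables, and let $\widehat N^{(m)}=\sum_\iota Z_\iota^{(m)}$. For $h\in\mathcal H_m$, put
$$
U'(h)=\frac1{\widehat N^{(m)}}\sum_{\iota\in I_{n,r}}Z_\iota^{(m)}h(X_\iota),\qquad \mathbb U'(h)=\sqrt n\,\big(U'(h)-\mathbb EU'(h)\big).
$$
We wish to approximate the law of $\mathbb M_n=\sup_h\mathbb U'(h)$.

### 2.2. Bootstrap calibration

Fix a second budget $0<N_2\le\binom{n-1}{r-1}$. For $k\in[n]$ and each $\iota\in I_{n,r-1}$ not containing $k$, let $Z_\iota^{(k,m)}$ be Bernoulli with mean $N_2/\binom{n-1}{r-1}$. Let $\widehat N_2^{(k,m)}$ be their sum over $\iota$. Let $\xi_k$ and $\xi_\iota^{(m)}$ be standard normal. All observations, Bernoulli variables and multipliers are independent. For $h\in\mathcal H_m$, put
$$
\mathbb G^{(k)}(h)=\frac1{\widehat N_2^{(k,m)}}\sum_{\iota\not\ni k}Z_\iota^{(k,m)}h(X_k,X_\iota),\qquad \overline{\mathbb G}=\frac1n\sum_k\mathbb G^{(k)},
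$$
$$
\mathbb U_A^\#(h)=\frac1{\sqrt n}\sum_k\xi_k\big(\mathbb G^{(k)}(h)-\overline{\mathbb G}(h)\big),\qquad
\mathbb U_B^\#(h)=\frac1{\sqrt{\widehat N^{(m)}}}\sum_\iota\xi_\iota^{(m)}Z_\iota^{(m)}\big(h(X_\iota)-U'(h)\big).
$$
With $\alpha=n/N$, set $\mathbb U^\#=r\mathbb U_A^\#+\sqrt\alpha\,\mathbb U_B^\#$ and $\mathbb M_n^\#=\sup_h\mathbb U^\#(h)$. The symbol $\mathbb P^\#$ denotes probability given everything except the multipliers.

### 2.3. Approximation results for bounded classes

The following conditions are those of [17]. Pointwise measurability is imposed there to make suprema measurable, and we state it in the form in which it is used.

**(PM)** The suprema considered are almost surely unchanged when $\mathcal H$ is replaced by a suitable countable subclass. We therefore take $\mathcal H$ countable.

**(VC)** The class has a measurable envelope $H$. There are $A\ge e$ and $\nu\ge1$ such that, for every finitely supported probability $Q$ and $\epsilon\in(0,1)$, at most $(A/\epsilon)^\nu$ closed $L^2(Q)$-balls of radius $\epsilon\|H\|_{Q,2}$ cover $\mathcal H$. Put $K=\nu\log(A\vee n)$.

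**(MB)** $\log M\le C_0\log n$.

**(MT-∞)** There are $\underline\sigma>0$, $c_0\in(0,1)$ and $D\ge1$ such that every $h\in\mathcal H$ has $\operatorname{Var}h_1\ge\underline\sigma^2$ and $\operatorname{Var}h\ge c_0D^{2r-2}$. Moreover, for $0\le\ell\le r$ and $s\in[4]$,
$$
\|(|h|^s)_\ell\|_u\le D^{2r(s-1)+2\ell-s-2\ell/u},\qquad \|(H^s)_\ell\|_u\le D^{2r(s-1)+2\ell-s-2(\ell-1)/u},\tag{1}
$$
with $u\in\{2,3,4\}$ in the first bound and $u\in\{2,\infty\}$ in the second.

**Theorem 2.1.** *Under these four conditions, let*
$$
\varrho=\Big(\frac{D^{2r}K^7}{N\wedge N_2}\Big)^{1/8}+\Big(\frac{D^2K^7}n\Big)^{1/8}+\Big(\frac{D^3K^2}n\Big)^{1/2}.
$$
*Then $\sup_t|\mathbb P(\mathbb M_n\le t)-\mathbb P^\#(\mathbb M_n^\#\le t)|\le C\varrho$ with probability at least $1-C\varrho$, where $C=C(r,\underline\sigma,c_0,C_0)$.*

*Proof.* Replace $D$ by $8D$ and $c_0$ by $8^{2-2r}c_0$. Condition (MT) of Section 4 then holds with $q=\infty$ and $B=D^r$. When $\varrho\le1$, the rate $\eta(N\wedge N_2)$ defined there is $O(\varrho)$. Apply Theorems 4.1 and 4.2. ∎

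In [17] the last term of the rate is $(D^3K^4/n)^{2/7}$, and one further moment bound is assumed.

## 3. Local simplex tests: statistical guarantees

Let $X=(V,Y)$, where $V\in\mathbb R^d$ and $Y=f(V)+\varepsilon$, and let $r=d+2$. Consider points $x_i=(v_i,y_i)$, $i\in[r]$. If some $v_j$ lies in the interior of the simplex spanned by the others, write it as a convex combination $\sum_{i\ne j}a_iv_i$ and put $w=\sum_{i\ne j}a_iy_i-y_j$. Otherwise put $w=0$. For a fixed kernel $L$, a bandwidth $b_n$ and $v$ in a compact set $\mathcal V$, define
$$
h_v^{\rm id}=w\;b_n^{d/2-dr}\prod_{k=1}^rL\big((v-v_k)/b_n\big).
$$
Define $h_v^{\rm sg}$ in the same way with $\operatorname{sign}(w)$ in place of $w$. The strata come from a partition of $\mathcal V$, and the convention (PM) remains in force.

### 3.1. Assumptions

Write $\mathcal V^t$ for the $t$-enlargement of $\mathcal V$ in the maximum norm.

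- **(C1)** $L$ is bounded and vanishes off $[-\frac12,\frac12]^d$. Its translates satisfy (VC) with a constant envelope.
- **(C2)** $\log M\le C_0\log n$.
- **(C3)** $1\le b_n^{-3d/2}\le C_0n^{1-1/C_0}$.
- **(C4)** $V$ has a density that is at most $C_0$ on $\mathcal V^{2b_n}$.
- **(C5)** $\operatorname{Var}(h_v)_1\ge1/C_0$ for all $v\in\mathcal V$ and $n\ge C_0$.
- **(C6)** For the class $\{h_v^{\rm id}\}$ only: on $\mathcal V^{b_n}$ we have $|f|\le C_0$ and $\mathbb E[|\varepsilon|^k\mid V]\le m_k$ for all $k\ge1$, where the $m_k$ are constants.

Condition (C1) covers the kernels of [17]. Indeed, cubes and orthants form VC classes, and a kernel of bounded variation, understood as the distribution function of a finite signed measure, is a mixture of orthant indicators. Condition (C6) covers both the bounded and the light-tailed errors considered there.

### 3.2. Validity of the calibration

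**Theorem 3.1.** *Assume (C1)–(C6) for either class. Let $N=n^\kappa b_n^{-dr}$ and $N_2=n^{\kappa'}b_n^{-dr}$ with $\kappa,\kappa'>0$. With probability at least $1-Cn^{-1/C}$,*
$$
\sup_t|\mathbb P(\mathbb M_n\le t)-\mathbb P^\#(\mathbb M_n^\#\le t)|\le Cn^{-1/C}.
$$
*The constant depends only on $C_0,d,\kappa,\kappa'$, the kernel $L$ and the $m_k$.*

*Proof.* See Appendix D. ∎

This contains the master theorem of [17], its Theorem 3.1. Symmetry of the errors is not needed for it. Symmetry matters when one deduces $P^rh_v^{\rm sg}\le0$ from concavity.

## 4. Gaussian approximation and bootstrap for general classes

**(MT)** There are $\underline\sigma>0$, $c_0\in(0,1)$, $q\in[4,\infty]$ and $B\ge D\ge1$ such that the following hold for every $h\in\mathcal H$. The numbers $B$ and $D$ may depend on $n$.

- **(MT-0)** $\operatorname{Var}h_1\ge\underline\sigma^2$.
- **(MT-1)** $P|h_1-P^rh|^{2+k}\le D^k$ for $k=1,2$, and $\|H_1\|_q\le D$.
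- **(MT-2)** $\|H_2\|_q\le D^{3-2/q}$, and for $s\in[4]$,
$$
\begin{aligned}
\|(H^s)_\ell\|_2&\le B^{2s-2}D^{\ell+1-s}&&(2\le\ell\le r),\\
\|(H^s)_\ell\|_q&\le B^{2s-2}D^{\ell(2-2/q)+2/q-s}&&(\ell=1,2;\ s\ge2),\\
\|(|h|^s)_\ell\|_2&\le B^{2s-2}D^{\ell-s}&&(\ell=0,1,2;\ \ell+s>2).
\end{aligned}
$$
- **(MT-3)** $\|H\|_q\le B^{2-2/q}D^{2/q-1}$ and $\|H\|_2\le B$.
- **(MT-4)** $c_0B^2D^{-2}\le\operatorname{Var}h\le D^{2r-2}\wedge B^2D^{-2}$.

These are the conditions with the same labels in [17]. One rate serves for both theorems:
$$
\begin{aligned}
\eta(x)={}&\Big(\frac{D^2K^7}n\Big)^{1/8}+\Big(\frac{D^2K^3}{n^{1-2/q}}\Big)^{1/4}+\Big(\frac{D^{3-2/q}K^2}{n^{1-1/q}}\Big)^{1/2}\\
&+\Big(\frac{B^2K^7}x\Big)^{1/8}+\Big(\frac{M^{2/q}B^{2-4/q}D^{4/q}K^3}{x^{1-2/q}}\Big)^{1/4}.
\end{aligned}
$$

### 4.1. Gaussian approximation

Let $\gamma_A(h,h')=\operatorname{Cov}(h_1,h_1')$. Let $\gamma_B(h,h')$ equal $\operatorname{Cov}(h,h')$ if $h$ and $h'$ share a stratum, and zero otherwise. Let $\widetilde{\mathbb M}_n$ be the supremum of a centered Gaussian process on $\mathcal H$ with covariance $r^2\gamma_A+\alpha\gamma_B$.

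**Theorem 4.1.** *Under (PM), (VC), (MB) and (MT), there is $C=C(r,\underline\sigma,c_0,C_0)$ such that*
$$
\sup_t|\mathbb P(\mathbb M_n\le t)-\mathbb P(\widetilde{\mathbb M}_n\le t)|\le C\eta(N).
$$

*Proof.* See Appendix C.1. ∎

This implies [17, Theorem 6.1] term by term. The bound there has $K^4$, $K^{5/2}$ and $K^5$ in our second, third and fifth terms, and the extra term $(n^{4r/q}K^5B^{2-8/q}D^{8/q}/N)^{1/4}$.

### 4.2. Bootstrap validity

**Theorem 4.2.** *Under the same conditions, there is $C=C(r,\underline\sigma,c_0,C_0)$ such that, with probability at least $1-C\eta(N\wedge N_2)$,*
$$
\sup_t|\mathbb P^\#(\mathbb M_n^\#\le t)-\mathbb P(\widetilde{\mathbb M}_n\le t)|\le C\eta(N\wedge N_2).
$$

*Proof.* See Appendix C.2. ∎

This implies [17, Theorem 6.2]. The rate there has $K^4$ and $K^5$ in our second and fifth terms, has $(D^{3-2/q}K^4/n^{1-1/q})^{2/7}$ in place of the third, and has one more term. Whenever it is at most one, it is therefore at least $\eta(N\wedge N_2)$.

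## References

[1] Abrevaya, J. and Jiang, W. (2005). A nonparametric approach to measuring and testing curvature. *J. Bus. Econom. Statist.* **23** 1–19.

[2] Adamczak, R. and Latała, R. (2007). The LIL for $U$-statistics in Hilbert spaces. arXiv:0704.1643.

[3] Chatterjee, S. (2005). An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.

[4] Chen, X. and Kato, K. (2019). Randomized incomplete $U$-statistics in high dimensions. *Ann. Statist.* **47** 3127–3156.

[5] Chen, X. and Kato, K. (2020). Jackknife multiplier bootstrap: finite sample approximations to the $U$-process supremum with applications. *Probab. Theory Related Fields* **176** 1097–1163.

[6] Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* **41** 2786–2819.

[7] Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. *Ann. Statist.* **42** 1564–1597.

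[8] Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *Ann. Probab.* **45** 2309–2352.

[9] Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Detailed proof of Nazarov's inequality. arXiv:1711.10696.

[10] Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

[11] Chiang, H. D. (2025). Maximal inequalities for separately exchangeable empirical processes. arXiv:2502.11432.

[12] Giné, E., Latała, R. and Zinn, J. (2000). Exponential and moment inequalities for $U$-statistics. In *High Dimensional Probability II*. Birkhäuser.

[13] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

[14] Imai, S. and Koike, Y. (2025). Gaussian approximation for high-dimensional $U$-statistics with size-dependent kernels. arXiv:2504.10866.

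[15] Leung, D. (2024). Berry–Esseen theorems for the asymptotic normality of incomplete U-statistics with Bernoulli sampling. arXiv:2406.05394.

[16] Röllin, A. (2013). Stein's method in high dimensions with applications. *Ann. Inst. Henri Poincaré Probab. Stat.* **49** 529–549.

[17] Song, Y., Chen, X. and Kato, K. (2023). Stratified incomplete local simplex tests for curvature of nonparametric multiple regression. *Bernoulli* **29** 323–349. Numbering follows arXiv:2003.09091.

[18] Sturma, N., Drton, M. and Leung, D. (2022). Testing many constraints in possibly irregular models using incomplete U-statistics. arXiv:2208.11756.

[19] van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

## Appendix A: Maximal inequalities

### A.1. Standard facts and conventions

We use the following facts. The $\varepsilon_i$ in Appendix A are independent random signs.

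- **Symmetrization** [19, Lemma 2.3.6]. For independent processes $\zeta_i$ and $k=1,2$, we have $\mathbb E\|\sum(\zeta_i-\mathbb E\zeta_i)\|^k\le2^k\mathbb E\|\sum\varepsilon_i\zeta_i\|^k$.
- **Khintchine.** For Euclidean vectors $x_i$ and $u\ge2$, we have $(\mathbb E|\sum\varepsilon_ix_i|^u)^{2/u}\le u\sum|x_i|^2$. The vector case follows from the scalar case by Minkowski's inequality.
- **Dudley** [19, Corollary 2.2.5 and Lemma 2.2.2]. Consider a centered Gaussian process on a countable set $T$, with covering numbers $\mathcal N(u)$ in its $L^2$ metric. Its oscillation over $T$ has $\psi_2$-norm at most $C\int_0^{\operatorname{diam}T}\sqrt{\log(1+\mathcal N(u))}\,du$. A maximum of $J$ variables has $\psi_2$-norm at most $C\sqrt{\log(1+J)}$ times the largest of their norms.
- **Nazarov** [8, Lemma A.1], [9]. If $W\in\mathbb R^J$ is centered Gaussian with variances at least $\sigma^2$, then $\mathbb P(W\le z+t)-\mathbb P(W\le z)\le t(\sqrt{2\log J}+2)/\sigma$ for $z\in\mathbb R^J$ and $t>0$.
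- **Chernoff.** A binomial variable $\widehat N$ with mean $N$ satisfies $\mathbb P(|\widehat N/N-1|>t)\le2e^{-Nt^2/3}$ for $0<t\le1$.

In Appendices A–C, the conditions of Theorem 4.1 are assumed. Constants $C$, and those hidden in $\lesssim$, depend only on $r,\underline\sigma,c_0,C_0$. Let $N_*=N$ for Theorem 4.1 and $N_*=N\wedge N_2$ for Theorem 4.2. We may assume that $\eta=\eta(N_*)$ is below a small constant, since otherwise there is nothing to prove. Put
$$
a=\frac D{\sqrt n}+\frac B{\sqrt{N_*}},\qquad b=\frac D{n^{1/2-1/q}}+\frac{M^{1/q}B^{1-2/q}D^{2/q}}{N_*^{1/2-1/q}},\qquad\lambda=Ka^2+\frac{K^2D^{6-4/q}}{n^{2-2/q}}.
$$
The definition of $\eta$ gives
$$
K^{7/2}a+K^3b^2+K^2\lambda\lesssim\eta^4.\tag{2}
$$
It also gives $KD^2\le n$, $B^2\le n^r$ and $n^{-1}\le a^2\wedge\eta^8$. The last bound lets us absorb terms $n^{-2}$ without comment. Finally, put
$$
\tau=B/D,\qquad\bar h=h-P^rh,\qquad\tilde h=\bar h/\tau,\qquad\bar H=H+P^rH.
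$$

### A.2. Discretization

**Lemma A.1.** *Let $Q$ be a finite measure with $\|H\|_{Q,2}<\infty$, and let $\epsilon\in(0,1)$. Then $\mathcal H$ splits into at most $M(A/\epsilon)^\nu$ cells, each inside one stratum and of $L^2(Q)$-diameter at most $4\epsilon\|H\|_{Q,2}$.*

*Proof.* Normalize $Q$. Suppose finitely many functions have mutual distances greater than $2\epsilon\|H\|_{Q,2}$. By the law of large numbers, the same holds for some empirical measure of $Q$. By (VC), there are at most $(A/\epsilon)^\nu$ of them. Take a maximal such set in each stratum, and assign each function to a nearest member. ∎

For $\epsilon=n^{-C}$ the number of cells is $e^{O(K)}$. Given a partition, $\operatorname{osc}(x)$ denotes the supremum of $|x(h)-x(h')|$ over pairs in a common cell.

Call a centered Gaussian process $G$ on $\mathcal H$ *regular* if, within each stratum, $\|G(h)-G(h')\|_{L^2}\le n^C\|h-h'\|_{Q,2}$ for some finite measure $Q$ with $\|H\|_{Q,2}\le n^C$.

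**Lemma A.2.** *If $G$ is regular, some partition into at most $e^{CK}$ cells has $\mathbb E\operatorname{osc}(G)^2\le n^{-2}$. Moreover, $\mathbb E\|G\|^2\lesssim K\sup_h\operatorname{Var}G(h)+n^{-2}$.*

*Proof.* Use Lemma A.1 with $\epsilon=n^{-c}$ and $c\ge1$. For $0<u<1$ we have $\log(1+M(A/u)^\nu)\lesssim K/u$. By Dudley's bound, the oscillation on each cell has $\psi_2$-norm at most $n^C\sqrt{K\epsilon}$. The maximum over cells costs a factor $O(\sqrt{cK})$. Taking $c$ large proves the first claim. For the second, bound $\|G\|$ by $\operatorname{osc}(G)$ plus a maximum over one point from each cell. ∎

### A.3. Sums of conditionally independent processes

Define a random measure $\mu$ on $S^r$ and a random variable $R$ by
$$
\mu f=\sum_{\ell=0}^r\sum_{\iota\in I_{n,\ell}}f_\ell(X_\iota),\qquad R=1+\|H\|_{\mu,8}.
$$
The mass of $\mu$ is at most $n^C$. By (MT-2) with $(\ell,s)=(r,4)$, we have $\mathbb ER^8\le n^C$.

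Call a process indexed by a subset of $\mathcal H$ or $\mathcal H^2$ *Lipschitz* if, on each stratum or product of two strata, it has Lipschitz constant at most $n^CR^3$ for $\|\cdot\|_{\mu,2}$. By Cauchy–Schwarz, $f_\ell(X_\iota)$ is Lipschitz for $f=h$, $\bar h$, $\bar h\bar h'$, $|\bar h|^3$ and $\bar h^4$. So is $\bar h_1(X_i)\bar h_1'(X_i)$. The property is preserved by linear combinations of $n^C$ terms whose coefficients are bounded by $n^C$ and constant on strata. All summands used below, and their coordinates, arise in this way.

**Lemma A.3.** *Let $\zeta_i$ be at most $n^C$ Lipschitz processes with values in a Euclidean space, independent given a $\sigma$-field $\mathcal G$. Put*
$$
\Sigma=\sup_\theta\sum_i|\zeta_i(\theta)|^2,\qquad\sigma^2=\mathbb E\sup_\theta\sum_i\mathbb E_{\mathcal G}|\zeta_i(\theta)|^2,\qquad\zeta_*=\max_i\|\zeta_i\|,
$$
*and suppose $\mathbb E\zeta_*^2<\infty$. Then*
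$$
\mathbb E\Big\|\sum_i(\zeta_i-\mathbb E_{\mathcal G}\zeta_i)\Big\|^2\lesssim K\,\mathbb E\Sigma+n^{-2},\qquad\mathbb E\Sigma\lesssim\sigma^2+K\,\mathbb E\zeta_*^2+n^{-2}.\tag{3}
$$

*Proof.* Fix the $\zeta_i$. Apply Lemma A.1 with $Q=\mu$ and $\epsilon=n^{-c}$, taking products of cells for $\mathcal H^2$. Then $\Omega=\sum_i\operatorname{osc}(\zeta_i)\le n^{C-c}R^4$, so $\mathbb E\Omega^2\le n^{-2}$ for large $c$. Apply Khintchine's inequality with $u=2K$ at one point of each of the $e^{O(K)}$ cells. This gives
$$
\mathbb E_\varepsilon\Big\|\sum_i\varepsilon_i\zeta_i\Big\|^2\lesssim K\Sigma+\Omega^2,\qquad\mathbb E_\varepsilon\Big\|\sum_i\varepsilon_i|\zeta_i|^2\Big\|\lesssim\zeta_*\big(\sqrt{K\Sigma}+\Omega\big).
$$
Now symmetrize conditionally on $\mathcal G$. The first bound yields the first claim. The second yields
$$
\mathbb E\Sigma\le\sigma^2+C\,\mathbb E\big[\zeta_*(\sqrt{K\Sigma}+\Omega)\big]\le\sigma^2+\tfrac12\mathbb E\Sigma+CK\,\mathbb E\zeta_*^2+Cn^{-2}.\qquad∎
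$$

We bound $\zeta_*$ by $\|\zeta_*\|_{L^q}\le[\zeta]_q:=(\sum_i\mathbb E\|\zeta_i\|^q)^{1/q}$. For $q=\infty$, $[\zeta]_q$ means the essential supremum of $\zeta_*$.

### A.4. The Hájek remainder and the jackknife

Let $\operatorname{Rem}f=U_nf-P^rf-r(P_n-P)f_1$. Let $U^{(k)}f$ be the average of $f(X_k,X_\iota)$ over the $\iota\in I_{n,r-1}$ not containing $k$.

**Lemma A.4.** *We have*
$$
n\,\mathbb E\sup_h(\operatorname{Rem}h)^2\lesssim K\lambda,\qquad\mathbb E\sup_h\frac1n\sum_k\big(U^{(k)}h-h_1(X_k)\big)^2\lesssim\lambda,\tag{4}
$$
$$
\mathbb E\sup_{h,h'}|(U_n-P^r)(\tilde h\tilde h')|\lesssim a\sqrt K,\qquad\mathbb E\sup_hU_n|\tilde h|^s\lesssim B^{s-2}\quad(s=2,3,4).\tag{5}
$$

*Proof.* **Step 1: a common scale.** With $t=D/B^2$, let $f$ range over one of the four families
$$
\bar h,\qquad t\,\bar h\bar h',\qquad t^2|\bar h|^3,\qquad t^3\bar h^4.
$$
The family of degree $s$ has envelope $F=t^{s-1}\bar H^s$. By Jensen's inequality, centering increases the norms of $(|h|^s)_\ell$ and $(H^s)_\ell$ by a factor of at most $2^s$. Also $2|\bar h\bar h'|\le\bar h^2+\bar h'^2$. Hence (MT-1) and (MT-2) give, for all four families,
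$$
\|f_2\|_2\lesssim D,\qquad\|F_1\|_q\lesssim D,\qquad\|F_2\|_q\lesssim D^{3-2/q},\qquad\|F_\ell\|_2\lesssim D^\ell\quad(\ell\ge2).
$$
For the last three families they also give $\|f_1\|_2\lesssim1$. We prove (4) with $f$ in place of $h$. This contains (4) itself, which is unaffected by centering.

**Step 2: independent blocks.** Choose disjoint sets $A_1,\dots,A_r\subset[n]$ of size $n_0=\lfloor n/r\rfloor$. Let $Q_j$ be the empirical measure of block $A_j$, and put $\Delta_j=Q_j-P$. Both act on the $j$th argument of a function. For $0\le k\le\ell\le r$, define
$$
J_{k,\ell}=\mathbb E\sup_fQ_1\cdots Q_k\big[(\Delta_{k+1}\cdots\Delta_\ell f_\ell)^2\big].
$$

Averaged over all choices of blocks, $Q_1\cdots Q_rf$ equals $U_nf$, and $Q_j$ equals $P_n$. So $\operatorname{Rem}f$ is the average of those terms of $\prod_j(P+\Delta_j)f$ that contain at least two factors $\Delta_j$.

Likewise, $U^{(k)}f-f_1(X_k)$ is the average of $g(X_k)$ over the choices with $k\in A_1$, where $g=Q_2\cdots Q_rf-f_1$. These choices form a fraction $n_0/n$ of all choices. By Jensen's inequality, $n^{-1}\sum_k(U^{(k)}f-f_1(X_k))^2$ is therefore at most the average of $Q_1g^2$ over all choices. Expanding $g$ in the $\Delta_j$, and using the symmetry of $f$, we obtain
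$$
\mathbb E\sup_f(\operatorname{Rem}f)^2\lesssim\sum_{\ell=2}^rJ_{0,\ell},\qquad\mathbb E\sup_f\frac1n\sum_k\big(U^{(k)}f-f_1(X_k)\big)^2\lesssim\sum_{\ell=2}^rJ_{1,\ell}.\tag{6}
$$

**Step 3: the chain.** Condition on the observations outside $A_k$. For $i\in A_k$, view $\zeta_i=n_0^{-1}(\Delta_{k+1}\cdots\Delta_\ell f_\ell)(\cdot,X_i)$ as a vector indexed by $A_1\times\dots\times A_{k-1}$, with the root mean square norm. Then $\mathbb E\Sigma=J_{k,\ell}/n_0$, and the first bound in (3) reads
$$
J_{k-1,\ell}\lesssim\frac KnJ_{k,\ell}+n^{-2}\qquad(1\le k\le\ell).\tag{7}
$$
For $\ell\ge3$, use $J_{\ell,\ell}\le\|F_\ell\|_2^2\lesssim D^{2\ell}$. Since $KD^2\le n$, we get $J_{1,\ell}\lesssim K^2D^6/n^2\le\lambda$.

For $\ell=2$, match $A_1$ with $A_2$ by each of the $n_0$ cyclic shifts. This writes $Q_1Q_2$ as an average of empirical measures of $n_0$ independent pairs. The second bound in (3) gives $J_{2,2}\lesssim D^2+Kn^{2/q-1}D^{6-4/q}$, and so $J_{1,2}\lesssim\lambda$.

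One more use of (7) gives $J_{0,\ell}\lesssim K\lambda/n$ for all $\ell\ge2$. Now (6) proves (4) for all four families.

**Step 4: moments.** For the last three families, (3) gives
$$
\mathbb E\sup_f|(P_n-P)f_1|^2\lesssim\frac Kn(1+Kb^2)\lesssim\frac Kn.
$$
Adding the remainder, we find $\mathbb E\sup_f|(U_n-P^r)f|\lesssim\sqrt{K/n}$. These families are $\tilde h\tilde h'/D$ and $|\tilde h|^s/(B^{s-2}D)$ for $s=3,4$. Moreover $P^r|\tilde h|^s\lesssim B^{s-2}$ for $s=2,3,4$, by (MT-2) and (MT-4). Since $D\sqrt{K/n}\le a\sqrt K\lesssim1$, (5) follows. ∎

## Appendix B: Comparison with a Gaussian process

For processes on $\mathcal H$ with bounded paths, put
$$
\rho(Y,Y')=\sup_z|\mathbb P(Y\le z)-\mathbb P(Y'\le z)|,
$$
where $z$ runs over bounded functions and the inequalities are pointwise. This distance dominates the Kolmogorov distance between the suprema. It is unchanged by a common positive scaling, and it does not increase when the same independent process is added to both arguments. We write $\rho_{\mathcal G}$ when the law of the first argument is taken given $\mathcal G$. Set $\delta=\eta/\sqrt K$.

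**Proposition B.1.** *Let $W$ be a regular Gaussian process with $\inf_h\operatorname{Var}W(h)\gtrsim1$.*

*(i) For any $Y,Y'$, we have $\rho(Y',W)\le\rho(Y,W)+\mathbb P(\|Y'-Y\|>\delta)+C\eta$.*

*(ii) If $S$ is a regular Gaussian process, then $\rho(S,W)\lesssim\eta+K^2\eta^{-2}\|\operatorname{Cov}S-\operatorname{Cov}W\|$.*

*(iii) Let $S=\sum_i\zeta_i$, where the $\zeta_i$ are real processes on $\mathcal H$ as in Lemma A.3, with $\mathbb E_{\mathcal G}\zeta_i=0$. If*
$$
\mathbb E\|\operatorname{Cov}_{\mathcal G}S-\operatorname{Cov}W\|\lesssim a\sqrt K,\qquad\mathbb E\sup_h\sum_i\mathbb E_{\mathcal G}|\zeta_i(h)|^3\lesssim a,\qquad[\zeta]_q\lesssim b,
$$
*then $\mathbb E\rho_{\mathcal G}(S,W)\lesssim\eta$.*

*Proof.* **Step 1: cells.** Take the partition of Lemma A.2 for $W$. In case (ii), refine it by the partition for $S$. It has $J\le e^{CK}$ cells. By Markov's inequality $\mathbb P(\operatorname{osc}(W)>\delta)\le\eta$, and the same holds for $S$ in case (ii).

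Pick a point $h^j$ in cell $j$, and write $x_j=x(h^j)$ for a path $x$. For a threshold function $z$, let $\underline z_j$ be its infimum on cell $j$, and put $m(x)=\sup_h(x(h)-z(h))$. Then
$$
\big|m(x)-\max_j(x_j-\underline z_j)\big|\le\operatorname{osc}(x).
$$
By Nazarov's inequality, for any constant $c$ and uniformly in $z$,
$$
\mathbb P(|m(W)|\le c\delta)\lesssim(1+c)\eta.\tag{8}
$$
On $\{\|Y'-Y\|\le\delta\}$, the event $\{Y'\le z\}$ lies between $\{Y\le z-\delta\}$ and $\{Y\le z+\delta\}$. Thus (8) proves (i).

**Step 2: smoothing.** Let $\beta=K/\delta$ and $\Psi(x)=\beta^{-1}\log\sum_je^{\beta(x_j-\underline z_j)}$. If $\operatorname{osc}(x)\le\delta$, then $|\Psi(x)-m(x)|\le c\delta$ with $c=1+K^{-1}\log J\lesssim1$.

Fix a smooth nonincreasing $\phi$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. If $\operatorname{osc}(x)\le\delta$, then
$$
\phi(\Psi(x)/\delta+c+1)\le1\{x\le z\}\le\phi(\Psi(x)/\delta-c),
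$$
with equalities unless $|m(x)|\le(2c+1)\delta$. Let $\Phi$ denote either outer function. By (8),
$$
\rho(S,W)\le\sup_{z,\Phi}|\mathbb E\Phi(S)-\mathbb E\Phi(W)|+\mathbb P(\operatorname{osc}(S)>\delta)+C\eta.\tag{9}
$$

The weights $\pi_j=\partial_j\Psi$ form a probability vector, and $\pi_j(x+y)\le e^{2\beta\|y\|}\pi_j(x)$. The second and third derivatives of $\Psi$ are $\beta$ times the covariance and $\beta^2$ times the third joint central moment under $\pi$. Since $\beta\ge1/\delta$, the chain rule and Hölder's inequality give
$$
\sum_{j,k}|\partial_{jk}\Phi|\lesssim\frac\beta\delta,\qquad|\Phi'''(x)[u,u,v]|\lesssim\frac{\beta^2}\delta\sum_j\pi_j(x)\big(|u_j|^3+|v_j|^3\big).\tag{10}
$$
Here $\beta/\delta=K^2\eta^{-2}$ and $\beta^2/\delta=K^{7/2}\eta^{-3}$.

**Step 3: interpolation.** Take $W$ independent of everything else, and let $Y_t=\sqrt t\,S+\sqrt{1-t}\,W$. In case (ii), Gaussian integration by parts gives
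$$
2\frac d{dt}\mathbb E\Phi(Y_t)=\big\langle\mathbb E\Phi''(Y_t),\ \operatorname{Cov}S-\operatorname{Cov}W\big\rangle.\tag{11}
$$
Together with (9) and (10), this proves (ii).

In case (iii), work conditionally on $\mathcal G$. Let $Y^i=Y_t-\sqrt t\,\zeta_i$. Let $\zeta_i'$ be an independent copy of $\zeta_i$, and let $U$ be independent and uniform on $[0,1]$. The summand $\zeta_i$ is centered and independent of $Y^i$, so
$$
t^{-1/2}\,\mathbb E\Phi'(Y_t)[\zeta_i]=\mathbb E\Phi''(Y^i+U\sqrt t\,\zeta_i)[\zeta_i,\zeta_i].
$$
Also, $Y^i+\sqrt t\,\zeta_i'$ has the law of $Y_t$ and is independent of $\zeta_i$. Hence (11) holds with the extra term $\sum_i\mathbb Ee_i$ on the right, where
$$
e_i=\big(\Phi''(Y^i+U\sqrt t\,\zeta_i)-\Phi''(Y^i+\sqrt t\,\zeta_i')\big)[\zeta_i,\zeta_i].
$$

Suppose first that $\|\zeta_i\|\vee\|\zeta_i'\|\le1/\beta$. The segment between the two arguments of $\Phi''$ then stays within $2/\beta$ of both $Y_t$ and $Y^i+\sqrt t\,\zeta_i'$. By (10),
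$$
|e_i|\lesssim\frac{\beta^2}\delta\sum_j\Big(\pi_j(Y^i+\sqrt t\,\zeta_i')\,|\zeta_{ij}|^3+\pi_j(Y_t)\,|\zeta_{ij}'|^3\Big).
$$
By independence, the sum on the right has mean $2\sum_j\mathbb E\pi_j(Y_t)\,\mathbb E|\zeta_{ij}|^3$.

Suppose instead that $\|\zeta_i\|\vee\|\zeta_i'\|>1/\beta$. Then the first bound in (10) gives
$$
|e_i|\lesssim(\beta\|\zeta_i\|)^2\le(\beta\|\zeta_i\|)^q+(\beta\|\zeta_i'\|)^q.
$$
By (2), $\beta[\zeta]_q\lesssim K^{3/2}b/\eta\lesssim\eta$. So this case does not occur when $q=\infty$, and for finite $q$ we have $(\beta[\zeta]_q)^q\lesssim\eta$.

Sum over $i$, use $\sum_j\pi_j=1$, and integrate over $t$. The resulting bound does not depend on $z$. Taking its expectation and using (2), we get
$$
\mathbb E\sup_{z,\Phi}|\mathbb E_{\mathcal G}\Phi(S)-\mathbb E\Phi(W)|\lesssim K^{5/2}a\,\eta^{-2}+K^{7/2}a\,\eta^{-3}+\eta\lesssim\eta.
$$

**Step 4: oscillation of $S$.** For $h,h'$ in a common cell,
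$$
\operatorname{Var}_{\mathcal G}(S(h)-S(h'))\le n^{-2}+4\|\operatorname{Cov}_{\mathcal G}S-\operatorname{Cov}W\|.
$$
Apply Lemma A.3 to $\zeta_i(h)-\zeta_i(h')$, indexed by these pairs. It gives $\mathbb E\operatorname{osc}(S)^2\lesssim K^{3/2}a+K^2b^2\lesssim\eta^2\delta^2$. Markov's inequality and the conditional form of (9) finish the proof of (iii). ∎

## Appendix C: Proofs for stratified incomplete U-processes

Let $W_A$ and $W_B$ be independent centered Gaussian processes with covariances $\gamma_A$ and $\gamma_B/\tau^2$, independent of all other variables. Put
$$
\omega=r+\sqrt\alpha\,\tau,\qquad w_A=r/\omega,\qquad w_B=\sqrt\alpha\,\tau/\omega,\qquad W=w_AW_A+w_BW_B.
$$
Then $\widetilde{\mathbb M}_n$ has the law of $\omega\sup_hW(h)$. The three Gaussian processes are regular, with $Q=P^r$. Their variances are bounded below, by (MT-0), (MT-4) and $w_A+w_B=1$.

### C.1. Proof of Theorem 4.1

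**Step 1: the linear terms.** Define
$$
S_A(h)=\frac1{\sqrt n}\sum_i\bar h_1(X_i),\qquad S_B(h)=\frac1{\sqrt N}\sum_{\iota,m}(Z_\iota^{(m)}-p)\,\tilde h(X_\iota)\,1\{h\in\mathcal H_m\}.
$$
By (MT-1), Proposition B.1(iii) applies to $S_A$ with trivial $\mathcal G$. Thus $\rho(S_A,W_A)\lesssim\eta$.

For $S_B$, let $\mathcal G$ be generated by the observations, and let $W_B'=\sqrt{1-p}\,W_B$. Note that $\mathbb E|Z_\iota^{(m)}-p|^u\le p$ for $u\ge2$. The three quantities in Proposition B.1(iii) are as follows.

- The conditional covariance is $(1-p)U_n(\tilde h\tilde h')$ within strata, and zero across strata.
- The conditional third moments sum to at most $N^{-1/2}U_n|\tilde h|^3$.
- By (MT-3), $[\zeta]_q\le N^{-1/2}(MN)^{1/q}\|\bar H\|_q/\tau\le2b$.

By (5), the hypotheses hold, and so $\mathbb E\rho_{\mathcal G}(S_B,W_B')\lesssim\eta$.

Replace $S_B$ by $W_B'$ given the observations, and then $S_A$ by $W_A$. With $W'=w_AW_A+w_BW_B'$, this gives $\rho(w_AS_A+w_BS_B,W')\lesssim\eta$. By Lemma A.2 and (MT-4),
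$$
\mathbb E\|W'-W\|^2\lesssim K\alpha p\,\tau^2\lesssim K(D^2/n)^{r-1}\le Ka^2\lesssim\eta\delta^2.
$$
Proposition B.1(i) gives $\rho(W',W)\lesssim\eta$, and hence
$$
\rho(w_AS_A+w_BS_B,W)\lesssim\eta.\tag{12}
$$

**Step 2: the remainder.** For $h\in\mathcal H_m$, put
$$
Y(h)=\frac{\sqrt n}{\omega N}\sum_\iota Z_\iota^{(m)}\bar h(X_\iota)=w_AS_A(h)+w_BS_B(h)+\frac{\sqrt n}\omega\operatorname{Rem}h.
$$
Lemma A.3, with (MT-1) and (5), gives $\mathbb E\|S_A\|^2\lesssim KD^2$ and $\mathbb E\|S_B\|^2\lesssim K(1+Kb^2)\lesssim K$. Together with (4),
$$
\mathbb E\|S_A\|^2+\mathbb E\|Y\|^2\lesssim KD^2.\tag{13}
$$
Since $K/N\le\eta^8$, Chernoff's bound and (MB) give an event $\mathcal E$ of probability at least $1-1/n$ on which
$$
\max_m|\widehat N^{(m)}/N-1|\le C\sqrt{K/N}\le1/2.
$$
On this event,
$$
\frac{\mathbb U'(h)}\omega=\frac N{\widehat N^{(m)}}Y(h)+\frac{\sqrt n}\omega\,P^rh\;\mathbb P(\widehat N^{(m)}=0),
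$$
and the last term is at most $D/\sqrt n\le a$ in absolute value. By (4), (13) and (2),
$$
\mathbb E\big[\|\mathbb U'/\omega-w_AS_A-w_BS_B\|^2\,1_{\mathcal E}\big]\lesssim\frac{K^2D^2}N+a^2+K\lambda\lesssim K\lambda\lesssim\eta^2\delta^2.
$$
Markov's inequality, Proposition B.1(i) and (12) now give $\rho(\mathbb U'/\omega,W)\lesssim\eta$. ∎

### C.2. Proof of Theorem 4.2

The estimates of Appendix C.1 used only $N_*\le N$, so they remain available. With the multipliers of the bootstrap, define
$$
G_A(h)=\frac1{\sqrt n}\sum_k\xi_k\bar h_1(X_k),\qquad G_B(h)=\frac1{\sqrt N}\sum_\iota\xi_\iota^{(m)}Z_\iota^{(m)}\tilde h(X_\iota)\quad(h\in\mathcal H_m),
$$
and let $G=w_AG_A+w_BG_B$. A superscript $\#$ on a variance, covariance or distance means that it is computed under $\mathbb P^\#$. Put
$$
\Gamma=\|\operatorname{Cov}^\#G_A-\operatorname{Cov}W_A\|+\|\operatorname{Cov}^\#G_B-\operatorname{Cov}W_B\|,\qquad T=\sup_h\operatorname{Var}^\#\big(\mathbb U^\#(h)/\omega-G(h)\big).
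$$

Let $\mathcal E'$ be the part of $\mathcal E$ on which $R\le n^C$ and every $\widehat N_2^{(k,m)}\ge N_2/2$. By the Markov and Chernoff bounds, $\mathbb P(\mathcal E')\ge1-3/n$. On $\mathcal E'$, both $G$ and $\mathbb U^\#/\omega-G$ are regular Gaussian processes under $\mathbb P^\#$, with $Q=\mu$. Proposition B.1(i), (ii) and Lemma A.2 therefore give, on $\mathcal E'$,
$$
\rho^\#(\mathbb U^\#/\omega,W)\lesssim\eta+K^2\eta^{-2}(\Gamma+T).
$$
By Markov's inequality, it suffices to show that
$$
\mathbb E[(\Gamma+T)1_{\mathcal E'}]\lesssim\eta^4/K^2.\tag{14}
$$

**Step 1: the covariances.** The two conditional covariances are sums of the terms
$$
n^{-1}\bar h_1(X_k)\bar h_1'(X_k)\qquad\text{and}\qquad N^{-1}Z_\iota^{(m)}(\tilde h\tilde h')(X_\iota)\,1\{h,h'\in\mathcal H_m\},
$$
respectively. Apply Lemma A.3 to each sum, conditioning on the observations for the second. In both cases $\sigma^2\lesssim a^2$, by the fourth-moment bounds in (MT-1) and (5). In both cases $\sqrt{\zeta_*}$ has $L^q$-norm at most $2b$, so $\mathbb E\zeta_*^2\lesssim b^4$ because $q\ge4$.

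The first sum has mean $\operatorname{Cov}W_A$. The conditional mean of the second is compared with $\operatorname{Cov}W_B$ in (5). Hence
$$
\mathbb E\Gamma\lesssim a\sqrt K+Kb^2\lesssim\eta^4/K^2.
$$

**Step 2: the jackknife part of $T$.** Let $d_k(h)=\mathbb G^{(k)}(h)-h_1(X_k)$, and let $\bar d$ be its average over $k$. The coefficient of $\xi_k/\sqrt n$ in $\mathbb U_A^\#-G_A$ is $d_k-\bar d-S_A/\sqrt n$. So
$$
\operatorname{Var}^\#\big(\mathbb U_A^\#(h)-G_A(h)\big)\le\frac1n\sum_kd_k(h)^2+\frac{\|S_A\|^2}n.
$$
By (13), the last term has mean $O(\lambda)$. On $\mathcal E'$ we have $|d_k|\le2|\sum_{\iota,m}\zeta_{\iota,m}|$, where
$$
\zeta_{\iota,m}(h)=N_2^{-1}Z_\iota^{(k,m)}\big(h(X_k,X_\iota)-h_1(X_k)\big)\,1\{h\in\mathcal H_m\}.
$$
Given the observations, this sum has mean $U^{(k)}h-h_1(X_k)$. By (4), these means contribute $O(\lambda)$. For the fluctuation about the mean, (MT-3) gives
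$$
\sigma^2\le4B^2/N_2\le4a^2,\qquad\mathbb E\zeta_*^2\le4N_2^{-2}(MN_2)^{2/q}\|H\|_q^2\le4a^2b^2.
$$
By Lemma A.3, the squared supremum of the fluctuation has mean $\lesssim Ka^2(1+Kb^2)\lesssim\lambda$ for each $k$.

**Step 3: the sampling part of $T$.** On $\mathcal E'$, for $h\in\mathcal H_m$,
$$
w_B\Big(\frac{\mathbb U_B^\#(h)}\tau-G_B(h)\Big)=w_B\Big(\sqrt{N/\widehat N^{(m)}}-1\Big)G_B(h)-\frac{\sqrt N\,Y(h)}{\widehat N^{(m)}}\cdot\frac{\sum_\iota\xi_\iota^{(m)}Z_\iota^{(m)}}{\sqrt{\widehat N^{(m)}}}.
$$
The last factor is standard normal under $\mathbb P^\#$. The conditional variance of the left side is thus $\lesssim(K(1+\Gamma)+\|Y\|^2)/N$, uniformly in $h$. By Step 1 and (13), this bound has mean $\lesssim KD^2/N\le\lambda$.

Since $\mathbb U^\#/\omega=w_A\mathbb U_A^\#+w_B\mathbb U_B^\#/\tau$, Steps 2 and 3 give $\mathbb E[T1_{\mathcal E'}]\lesssim\lambda$. With (2) and Step 1, this proves (14). ∎

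## Appendix D: Proof for the concavity test

We prove Theorem 3.1. Constants may now depend on the quantities listed there, and we may assume $n\ge C_0$. Let $D_0=b_n^{-d/2}$. Let $E_v$ be the set of points whose covariate is within $b_n/2$ of $v$ in the maximum norm. By (C4), $\pi_v=P(E_v)\le C_0D_0^{-2}$.

Put $\chi=1+\sum_i|y_i-f(v_i)|$ for the class $\{h_v^{\rm id}\}$, and $\chi=1$ for $\{h_v^{\rm sg}\}$. Then $|h_v|\le CD_0^{2r-1}\chi\,1_{E_v^r}$, and an envelope is
$$
H=CD_0^{2r-1}\chi\;1\{v_i\in\mathcal V^{b_n}\text{ and }\|v_i-v_1\|_\infty\le b_n\text{ for all }i\}.
$$

**Entropy.** We have
$$
|h_v-h_{v'}|\lesssim H\sum_k\big|L((v-v_k)/b_n)-L((v'-v_k)/b_n)\big|.
$$
Given $Q$, cover the translates of $L$ under the sum of the images of $H^2\,dQ$ by the $r$ maps $x\mapsto-v_k/b_n$. By (C1), this proves (VC) with $K\lesssim\log n$.

**Upper moment bounds.** Fix a finite $q\ge4$. By (C6), the factor $\chi$ has bounded conditional moments. Integrating over a covariate confined to a cube of side $O(b_n)$ contributes a factor $O(D_0^{-2})$. All $r$ covariates are so confined for $h_v$, and all but the first for $H$. Hence both bounds in (1) hold up to constants, with $D_0$ in place of $D$, for $2\le u\le q$. Substituting $u=2,3,4,q$ gives every upper bound in (MT), with $D=CD_0$ and $B=D^r$.

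**Lower moment bounds.** Condition (MT-0) is (C5). The lower bound in (MT-4) also follows from (C5). Since $h=h_v$ vanishes off $E_v^r$, Cauchy–Schwarz gives
$$
C_0^{-1}\le P\big[(h_1)^2\big]\le\pi_v^{r-1}P^rh^2,\qquad(P^rh)^2\le\pi_v^r\,P^rh^2.
$$
If $\pi_v\le1/2$, then $\operatorname{Var}h\ge\frac12P^rh^2\gtrsim D_0^{2r-2}$. If $\pi_v>1/2$, then $D_0^2\le2C_0$, and $\operatorname{Var}h\ge\operatorname{Var}h_1\gtrsim D_0^{2r-2}$.

**The rate.** By (C3), $D^3\lesssim n^{1-1/C_0}$. By the choice of budgets, $B^2/(N\wedge N_2)\lesssim n^{-(\kappa\wedge\kappa')}$. The fourth power of the last term of $\eta(N\wedge N_2)$ equals
$$
(MD^2)^{2/q}\,\big(B^2/(N\wedge N_2)\big)^{1-2/q}K^3,
$$
and $M\le n^{C_0}$. Taking $q$ large in terms of $C_0,\kappa,\kappa'$ therefore makes all five terms $O(n^{-1/C})$. Theorems 4.1 and 4.2 complete the proof. ∎
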